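\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rk}[thm]{Remark}
\newtheorem{algo}[thm]{Algorithm}

\newcommand{\EE}{\mathbb E}
\newcommand{\GG}{\mathbb G}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\Gg}{\mathcal G}
\newcommand{\Kk}{\mathcal K}
\newcommand{\Pp}{\mathcal P}
\newcommand{\Qq}{\mathcal Q}
\newcommand{\Rr}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title[Reading the ergodic rate from the stationary density]{Reading the ergodic rate from the stationary density in a growth-fragmentation model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adaptive density estimators for bifurcating Markov chains have been justified under the hypothesis that the ergodic rate $\rho$ of the tagged chain is below $1/2$. For the sizes at birth in the growth-fragmentation model, we give an exact formula for $\rho$ in terms of the stationary distribution function $F$. It implies $1/q\le\rho\le 1/S(q)$, where $q$ is the least factor by which the odds $F/(1-F)$ grow when the size doubles and $S$ is Specht's ratio. Both bounds are attained for every $q>1$. If the logarithm of the size has a log-concave density with standard deviation below $0.2833\ldots$, then $\rho<1/2$, and this threshold is optimal. The formula also gives an estimator of $\rho$ which needs neither a bandwidth nor the genealogy.
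\end{abstract}

\maketitle

\textbf{Keywords}: Bifurcating Markov chains; Cheeger inequality; Geometric ergodicity; Growth-fragmentation; Log-concavity; Variational formula.

\textbf{Mathematics Subject Classification (2020)}: 60J05, 60J80, 60E15, 62G05, 62M05, 92D25.

\section{\textsc{Introduction}}

Bifurcating Markov chains (BMC) describe the transmission of a trait along a cell genealogy. Since the work of Guyon (2007) \cite{Guyon}, they have been analysed through the chain seen along a random lineage, and the geometric rate $\rho$ at which this chain forgets its starting point governs the results. The deviation inequalities of Bitseki Penda, Djellout and Guillin (2014) \cite{BDG} change form at $\rho=1/2$ and at $\rho=1/\sqrt2$. Bitseki Penda and Delmas (2022) \cite{BD} showed that the second value separates the regimes of the central limit theorem.

In nonparametric estimation, Bitseki Penda, Hoffmann and Olivier \cite{BHO} and Bitseki Penda and Roche \cite{BR} obtain adaptive estimators of the stationary density $\nu$ under the hypothesis
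\begin{equation}\label{eq:UGE}
\sup_x\Big|\Qq^mg(x)-\int g\,d\nu\Big|\le M\|g\|_\infty\,\rho^m\qquad(m\ge0,\ g\text{ bounded})
\end{equation}
with $\rho<1/2$, where $\Qq$ is the transition of the tagged chain. The penalty in \cite{BR} depends on $M$ and $\rho$. Its constant is regarded there as out of reach of direct estimation, and is calibrated numerically. Both papers apply their results to the growth-fragmentation model of Doumic \emph{et al.} \cite{DHKR}. For this model, the available bounds on $\rho$ come from drift or minorization conditions on the unknown splitting rate $B$ \cite{DHKR,BHO}, and these conditions are only sufficient.

This application rests on an inversion formula which recovers $B$ from $\nu$. The hypothesis under which $\nu$ is estimated is therefore a property of $\nu$ itself, and we ask which property it is. To our knowledge the question has not been considered. The answer is that, if $F$ is the distribution function of $\nu$,
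\[
\rho=\min_{\Gamma}\ \sup_x\ \frac{\Gamma(F(2x))}{\Gamma(F(x))+\Gamma'(F(x))\,\big(F(2x)-F(x)\big)},
\]
where $\Gamma$ runs over the positive concave functions on $(0,1)$. No smoothness of $\nu$ or $B$ is needed. From this formula we derive a comparison principle, the best possible bounds on $\rho$ in terms of a single odds ratio, and an optimal criterion in terms of the standard deviation of the log-size. We also show that $\rho$ can be estimated at the parametric rate from the unlabelled list of sizes, when these are bounded away from $0$ and $\infty$ and $\rho<1/\sqrt2$.

Several earlier ideas are related to ours. Chains of this kind appear in the cell-cycle model of Lasota and Mackey \cite{LM}. Their transition operators are of the Volterra-composition type studied in \cite{Domanov,MRS}, where the spectrum is described through the symbol of the operator, which is here built from $B$. For the growth-fragmentation equation in continuous time, exponential convergence is proved under conditions on the coefficients in \cite{BW,CGY}, among other works. Min--max formulas for the spectral gap of one-dimensional diffusions and birth-and-death processes are due to Chen and his coauthors \cite{Chen}, and our two-sided bound is an analogue of the Cheeger inequality of Lawler and Sokal \cite{LS}. Our chain is in general not reversible, since a size can at most halve in one step but can more than double. Instead of a Dirichlet form we use its action on distribution functions, as in Siegmund's duality \cite{Siegmund}, together with the fact that this action preserves concavity in the variable $F$.

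Section~\ref{sec:def} presents the model. The results are stated in Section~\ref{sec:main} and illustrated in Section~\ref{sec:ex}. Section~\ref{sec:proofs} contains the proofs.

\section{Definitions}\label{sec:def}

Let $\GG_n=\{0,1\}^n$ be the $n$-th generation of the binary tree and $\TT_n=\GG_0\cup\dots\cup\GG_n$. The cell $u$ has size $X_u$ at birth and has daughters $u0$ and $u1$. The process is a BMC: given $(X_u)_{u\in\TT_n}$, the pairs $(X_{u0},X_{u1})$, $u\in\GG_n$, are independent with laws $\Pp(X_u,\cdot)$.

\subsection{The growth-fragmentation chain \cite{DHKR,BHO,BR}}

A cell grows exponentially at rate $\tau>0$, and at size $x$ it splits into two halves at rate $B(x)$. Put
\[
\lambda(y)=\frac{B(2y)}{\tau y},\qquad \Lambda(s,t)=\int_s^t\lambda(y)\,dy .
\]
Sizes at birth lie in $(0,b)$ for some $b\le\infty$. We suppose that $\lambda$ is locally integrable on $(0,b)$ and that $\Lambda(s,b)=\infty$ for $s<b$. Both marginals of $\Pp(x,\cdot)$ have the density
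\[
\Qq(x,y)=\lambda(y)\,e^{-\Lambda(x/2,y)}\,\one_{\{x/2\le y<b\}},
\]
so $\Qq$ is the transition of the tagged chain. The joint law of two sisters will play no role. They may be conditionally independent as in \cite{BR}, or equal as in \cite{BHO}.

Let $\eta$ be a finite signed measure on $(0,b)$ with distribution function $D(y)=\eta((0,y])$. By Fubini's theorem, for $y<b$,
\begin{equation}\label{eq:cdf}
\eta\Qq((0,y])=\int_{(0,2y]}\big(1-e^{-\Lambda(x/2,y)}\big)\eta(dx)=\int_0^yD(2t)\,\lambda(t)\,e^{-\Lambda(t,y)}\,dt .
\end{equation}

\subsection{Parametrization by the stationary density}

Suppose that $\Qq$ has an invariant probability. Denote its density by $\nu$ and its distribution function by $F$, and set
\[
I=\{0<F<1\}=(a,b),\qquad A(y)=F(2y)-F(y).
\]
Taking $\eta=\nu$ in \eqref{eq:cdf} gives, on $(0,b)$,
\begin{equation}\label{eq:inv}
A(y)=\int_0^{2y}e^{-\Lambda(x/2,y)}\nu(x)\,dx\qquad\text{and}\qquad \nu=\lambda A\quad\text{a.e.}
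\end{equation}
The second identity is the inversion formula of \cite{DHKR}. Thus $A>0$ and $\lambda=\nu/A$ on $(a/2,b)$, and a chain started in $I$ stays in $I$. We take $I$ as the state space. The values of $\lambda$ below $a/2$ are then irrelevant, and we set $\lambda=0$ on $(0,a]$.

Conversely, let $\nu$ be any probability density on $(0,\infty)$ with $A>0$ on $I$. Put $\lambda=\nu/A$ on $I$ and $\lambda=0$ on $(0,a]$. Then $\lambda$ is locally integrable on $(0,b)$, and $\Lambda(s,b)=\infty$ because $A\le1-F$. Integrating $F'+\lambda F=\lambda F(2\,\cdot)$ and comparing with \eqref{eq:cdf} shows that $\nu$ is invariant. If $b\le2a$, then $A=1-F$ on $I$ and $\Qq(x,\cdot)=\nu$. The following standing assumption therefore excludes only this trivial case.

\begin{assumption}[Assumption on $\nu$]\label{hyp:nu}
$\nu$ is a probability density on $(0,\infty)$ such that $A>0$ on $I$ and $b>2a$.
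\end{assumption}

For a signed measure of mass zero we write $\|\eta\|_\TV=\sup_C|\eta(C)|$.

\begin{defi}[Ergodic rate]
The ergodic rate is the rate of decay of the absolute regularity coefficients of the tagged chain:
\[
\rho=\rho(\nu)=\limsup_{m\to\infty}\beta_m^{1/m},\qquad \beta_m=\int_I\|\Qq^m(x,\cdot)-\nu\|_\TV\,\nu(x)\,dx .
\]
\end{defi}

Clearly \eqref{eq:UGE} cannot hold with a rate smaller than $\rho(\nu)$. Uniformity in $x$ will require one more condition, which is automatic when $0<a<b<\infty$.

\begin{assumption}[End points]\label{hyp:ends}
$b<\infty$ and $\int_a^{b/2}\nu(y)/A(y)\,dy<\infty$.
\end{assumption}

\section{The ergodic rate as a function of the stationary distribution $\nu$}\label{sec:main}

\subsection{A variational formula}

Let $\Gg$ be the set of concave functions $\Gamma:(0,1)\to(0,\infty)$. Throughout, $\Gamma'$ denotes the \emph{left} derivative. Let $\Delta=\{(v,u):0<v\le u<1\}$ and
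\[
L_\Gamma(v,u)=\Gamma(v)+(u-v)\Gamma'(v),\qquad R_\Gamma(v,u)=\frac{\Gamma(u)}{L_\Gamma(v,u)} .
\]
Thus $R_\Gamma(v,u)$ compares, at the point $u$, the function $\Gamma$ with its tangent at $v$. For $E\subset\Delta$, and for any distribution function $G$ on $(0,\infty)$, define
\[
\Rr(E)=\inf_{\Gamma\in\Gg}\ \sup_{E}R_\Gamma,\qquad E_G=\{(G(x),G(2x)):x>0\}\cap\Delta,\qquad \Rr(G)=\Rr(E_G),
\]
with $\sup\emptyset=0$.

\begin{thm}\label{thm:formula}
Under Assumption~\ref{hyp:nu}, the following statements hold.
\begin{enumerate}
\item[(i)] $\rho=\Rr(F)$, and the infimum over $\Gamma$ is attained.
\item[(ii)] Under Assumption~\ref{hyp:ends}, $0<\rho<1$ and \eqref{eq:UGE} holds on $I$ with this $\rho$ and some $M<\infty$. If $a>0$, one can take
\[
M=\frac{2}{(c\rho)^2},\qquad c=\min_{[a,b/2]}A .
\]
\item[(iii)] If Assumption~\ref{hyp:ends} fails, then $\sup_{x\in I}\|\Qq^m(x,\cdot)-\nu\|_\TV=1$ for all $m$.
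\end{enumerate}
In particular, the ergodicity hypothesis of \cite{BHO,BR} holds on $I$ if and only if Assumption~\ref{hyp:ends} holds and $\Rr(F)<1/2$.
\end{thm}

Write $F^{-1}(v)=\inf\{x:F(x)\ge v\}$, and let $O=F/(1-F)$ be the odds function.

\begin{cor}\label{cor:compare}
Let $\nu_1$ and $\nu_2$ satisfy Assumption~\ref{hyp:nu}.
\begin{enumerate}
\item[(i)] If $F_1(2F_1^{-1}(v))\ge F_2(2F_2^{-1}(v))$ for all $v\in(0,1)$, then $\rho(\nu_1)\le\rho(\nu_2)$.
\item[(ii)] If $O_1=\theta\,O_2$ for a constant $\theta>0$, then $\rho(\nu_1)=\rho(\nu_2)$.
\end{enumerate}
\end{cor}

The condition in (i) holds when $\nu_1$ is the image of $\nu_2$ under an increasing homeomorphism of $(0,\infty)$ which is $1$-Lipschitz on the logarithmic scale. In this sense, less dispersed sizes never mix more slowly.

\subsection{Sharp bounds}

Define
\[
q=q(\nu)=\inf_{a<x<b/2}\frac{O(2x)}{O(x)}\in[1,\infty).
\]
Specht's ratio \cite{Specht} is the best constant in the reverse arithmetic--geometric mean inequality. It is given by $S(1)=1$ and, for $q>1$,
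\begin{equation}\label{eq:specht}
S(q)=\max_{s\in\RR}\frac{1+(q-1)s}{q^s}=\frac{(q-1)\,q^{1/(q-1)}}{e\log q}.
\end{equation}
The maximum is attained at $s_q=1/\log q-1/(q-1)\in(0,1)$. The function $S$ is continuous and strictly increasing.

\begin{thm}\label{thm:cheeger}
Under Assumption~\ref{hyp:nu},
\begin{equation}\label{eq:cheeger}
\frac1q\ \le\ \rho\ \le\ \frac1{S(q)} .
\end{equation}
For every $q>1$, each of the two bounds is attained by some $\nu$ with $q(\nu)=q$. Moreover, if $q>1$, then for all $m\ge0$,
\begin{equation}\label{eq:betaexplicit}
\beta_{m+1}\le\frac{2\pi q}{(q-1)\sin(\pi s_q)}\ S(q)^{-m}.
\end{equation}
\end{thm}

The chain is thus geometrically mixing if and only if $q>1$. As $q\to1$, the two bounds on $1-\rho$ are equivalent to $(q-1)^2/8$ and $q-1$, as in Cheeger's inequality. As $q\to\infty$, the two bounds on $\rho$ differ by a factor equivalent to $e\log q$.

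\begin{cor}\label{cor:logconcave}
Let $X$ have density $\nu$.
\begin{enumerate}
\item[(i)] If $\log X$ has a log-concave density and standard deviation $\sigma$, then $\rho\le1/S(2^{1/\sigma})$. Equality is attained for every $\sigma>0$.
\item[(ii)] If $\nu$ is log-concave, then $\rho\le\frac e2\log2=0.942\ldots$, with equality for the uniform law on $(0,1)$.
\end{enumerate}
\end{cor}

Solving $S(q)=2$ and $S(q)=\sqrt2$ gives the following criteria for the two critical values recalled in the introduction.
\[
\begin{array}{c|c|c|c}
 & \text{fails if} & \text{holds if} & \text{holds in case (i) if}\\ \hline
\rho<1/2 & q\le2 & q>11.54\ldots & \sigma<0.2833\ldots\\
\rho<1/\sqrt2 & q\le\sqrt2 & q>5.45\ldots & \sigma<0.408\ldots
\end{array}
\]

\begin{rk}
None of these six thresholds can be improved, even among laws with $0<a<b<\infty$; see Proposition~\ref{prop:extremal}. A criterion based on $\sigma$ needs some condition on the shape of $\nu$. Indeed, for such a law, letting $\theta\to\infty$ in Corollary~\ref{cor:compare}(ii) sends $\sigma$ to $0$ and leaves $\rho$ unchanged.
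\end{rk}

\subsection{Estimation of the ergodic rate}

Let $X_\emptyset$ have any law on $I$, and let $\widehat F_n$ be the empirical distribution function of $(X_u)_{u\in\TT_n}$, $n\ge1$. Since the functional $\Rr$ does not involve a density, we can set
\[
\widehat\rho_n=\Rr(\widehat F_n),\qquad
\widetilde\rho_n=\Rr\Big(\big\{\big(\widehat F_n(x)-\tfrac1n,\ \widehat F_n(2x)+\tfrac1n\big):x>0\big\}\cap\Delta\Big).
\]
The second estimator follows the idea of Donoho's one-sided bounds \cite{Donoho}, and serves for the case $a=0$. Put
\[
\varepsilon_n=|\TT_n|^{-1/2}\ \text{ if }\rho<\tfrac1{\sqrt2},\qquad
\varepsilon_n=n|\TT_n|^{-1/2}\ \text{ if }\rho=\tfrac1{\sqrt2},\qquad
\varepsilon_n=\rho^n\ \text{ if }\rho>\tfrac1{\sqrt2}.
\]

\begin{thm}\label{thm:estim}
Under Assumptions~\ref{hyp:nu} and~\ref{hyp:ends}, $\widetilde\rho_n\to\rho$ almost surely. If moreover $a>0$, then
\[
|\widehat\rho_n-\rho|\le\frac{2^{10}}{c^3\rho^2}\,\|\widehat F_n-F\|_\infty\qquad\text{and}\qquad\EE|\widehat\rho_n-\rho|\le C\varepsilon_n,
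\]
where $C$ depends only on $c$ and $\rho$.
\end{thm}

Hence, unless $\rho=1/2$, the list of sizes almost surely ends up deciding whether $\rho<1/2$. For $a>0$ the error is of parametric order on both sides of this threshold. We do not claim that $\varepsilon_n$ is optimal when $\rho\ge1/\sqrt2$.

To compute $\widehat\rho_n$, let $N=|\TT_n|$. Replace $\Gamma$ by its linear interpolation on the grid $i/N$, with the value $0$ at both ends. This keeps the values at the interior grid points and can only increase the left derivatives there. It therefore suffices to consider piecewise linear functions.

\begin{algo}\hfill
\begin{enumerate}
\item[1.] For each observed size $x$, compute $(i,j)=(N\widehat F_n(x),N\widehat F_n(2x))$, and keep the pair if $j<N$.
\item[2.] Given $r\in[0,1]$, decide by linear programming whether there is a concave sequence $(\gamma_i)_{0\le i\le N}$, with $\gamma_0=\gamma_N=0$ and $\gamma_1=1$, such that all the pairs kept satisfy
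\[
\gamma_j\le r\big(\gamma_i+(j-i)(\gamma_i-\gamma_{i-1})\big).
\]
\item[3.] Locate the smallest such $r$ by bisection. It equals $\widehat\rho_n$.
\end{enumerate}
\end{algo}

\section{Examples}\label{sec:ex}

\subsection{Extremal distributions}

\begin{prop}\label{prop:extremal}
\hfill
\begin{enumerate}
\item[(i)] Let $0<p<1/2$, and let $\nu$ spread the masses $p$, $1-2p$ and $p$ uniformly over $[1,1.1]$, $[1.5,1.6]$ and $[2.3,2.4]$. Then $q=(1-p)^2/p^2$ and $\rho=1/q$.
\item[(ii)] Let $\alpha>0$ and $F(x)=x^\alpha$ on $(0,1)$. Then $q=2^\alpha$, $\sigma=1/\alpha$ and $\rho=1/S(q)$.
\item[(iii)] Let $\nu_\delta$ be the law in {\rm(ii)} conditioned on $[\delta,1]$, with $\delta<1/2$. Then $q(\nu_\delta)\ge2^\alpha$, the log-size is log-concave with standard deviation at most $1/\alpha$, and $\rho(\nu_\delta)\to1/S(2^\alpha)$ as $\delta\to0$.
\end{enumerate}
\end{prop}

The last family shows how much is lost by a one-step minorization. Doeblin's argument gives $\rho\le1-e^{-\Lambda(a,b/2)}$. For $\alpha=4$ this bound tends to $1$ as $\delta\to0$, whereas Theorem~\ref{thm:cheeger} gives $\rho(\nu_\delta)\le1/S(16)<0.42$ for all $\delta$.

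\subsection{The splitting rate simulated in \cite{BR}}

Take $\tau=2$ and
\[
B(x)=\frac{x}{5-x}+3\,\big(1-|2x-7|\big)_+,\qquad 0<x<5 .
\]
(The first denominator is printed with the opposite sign in the 2017 preprint of \cite{BR}.) An invariant law exists by Doeblin's condition, $I=(0,5/2)$, and Doeblin's bound is $1-2^{-1/2}=0.29\ldots$

\begin{prop}\label{prop:example}
For this splitting rate, $e^{-1/4}/6\le\rho\le1/6$. Without the second term of $B$, $\rho=1/6$.
\end{prop}

\section{Proofs}\label{sec:proofs}

We begin with two lemmas. The first concerns concave functions only. Every $\Gamma\in\Gg$ is bounded, and by concavity and positivity, for $0<v\le u<1$,
\begin{equation}\label{eq:concave}
\Gamma(v)\ge\min(v,1-v)\sup\Gamma,\qquad -\frac{\Gamma(v)}{1-v}\le\Gamma'(v)\le\frac{\Gamma(v)}v,\qquad\Gamma(u)\ge\frac{1-u}{1-v}\,\Gamma(v).
\end{equation}

\begin{lem}\label{lem:R}
\hfill
\begin{enumerate}
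\item[(a)] On $\Delta$, $R_\Gamma$ is nondecreasing in $v$ and nonincreasing in $u$, and
\[
\frac{v(1-u)}{u(1-v)}\le R_\Gamma(v,u)\le1 .
\]
\item[(b)] If $\Gamma_1,\Gamma_2\in\Gg$ and $0<s<1$, then $\Gamma=\Gamma_1^{1-s}\Gamma_2^s\in\Gg$ and $R_\Gamma\le R_{\Gamma_1}^{1-s}R_{\Gamma_2}^s$.
\item[(c)] Let $E,E_k\subset\Delta$, and suppose that each point of $E$ is the limit of a sequence whose $k$-th term lies in $E_k$ for large $k$. Then some $\Gamma\in\Gg$ satisfies $\sup_ER_\Gamma\le\liminf_k\Rr(E_k)$. In particular, the infimum defining $\Rr(E)$ is attained.
\end{enumerate}
\end{lem}

\begin{proof}
(a) A concave function lies below its tangents, so $0<R_\Gamma\le1$. By \eqref{eq:concave}, $L_\Gamma(v,u)\le\Gamma(v)u/v$, and the last inequality of \eqref{eq:concave} then gives the lower bound. If $v_1\le v_2$, the tangent at $v_1$ is above the tangent at $v_2$ at the point $v_2$, and its slope is at least as large. Hence
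\begin{equation}\label{eq:tangents}
L_\Gamma(v_1,u)\ge L_\Gamma(v_2,u)\qquad(v_1\le v_2\le u),
\end{equation}
which gives monotonicity in $v$. For $r\le1$, the set $\{u\ge v:\Gamma(u)\ge rL_\Gamma(v,u)\}$ is an interval containing $v$. This gives monotonicity in $u$.

(b) A geometric mean of positive concave functions is concave. Taking logarithmic derivatives,
\[
\frac{L_\Gamma(v,u)}{\Gamma(v)}=(1-s)\frac{L_{\Gamma_1}(v,u)}{\Gamma_1(v)}+s\,\frac{L_{\Gamma_2}(v,u)}{\Gamma_2(v)} .
\]
The arithmetic--geometric mean inequality gives $L_\Gamma\ge L_{\Gamma_1}^{1-s}L_{\Gamma_2}^s$.

(c) Let $r=\liminf\Rr(E_k)$. Along a subsequence, choose $\Gamma_k\in\Gg$ with $\sup\Gamma_k=1$ and $r_k=\sup_{E_k}R_{\Gamma_k}\to r$. By \eqref{eq:concave}, a further subsequence converges locally uniformly to some $\Gamma\in\Gg$. Let $(v_k,u_k)\in E_k$ tend to $(v,u)\in E$. The sequence $\Gamma_k'(v_k)$ is bounded. Each of its limit points is a supergradient of $\Gamma$ at $v$, hence is at most the left derivative $\Gamma'(v)$. Passing to the limit in $\Gamma_k(u_k)\le r_kL_{\Gamma_k}(v_k,u_k)$ yields $\Gamma(u)\le rL_\Gamma(v,u)$. For the last claim, take $E_k=E$.
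\end{proof}

From now on, bounded functions $D$ on $I$ are extended by $0$ outside $I$, and
\[
\Kk D(y)=\int_a^yD(2t)\,\lambda(t)\,e^{-\Lambda(t,y)}\,dt,\qquad y\in I .
\]
The operator $\Kk$ is positive. By \eqref{eq:cdf}, if a signed measure $\eta$ on $I$ has mass zero and distribution function $D$, then $\eta\Qq$ has distribution function $\Kk D$.

\begin{lem}\label{lem:K}
\hfill
\begin{enumerate}
\item[(a)] For such a measure, $\|\eta\Qq\|_\TV\le\int_I|D(2t)|\,\lambda(t)\,dt$.
\item[(b)] If $\Gamma\in\Gg$ and $\sup_{E_F}R_\Gamma\le r$, then $W=\Gamma\circ F$ satisfies $\Kk W\le rW$ on $I$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The density of $\eta\Qq$ is $(\Kk D)'=\lambda\,(D(2\,\cdot)-\Kk D)$, and $\|\eta\Qq\|_\TV$ is half its $L^1$ norm. Since $\int_t^b\lambda(y)e^{-\Lambda(t,y)}dy=1$, Fubini's theorem gives $\int_I\lambda|\Kk D|\le\int_I\lambda|D(2\,\cdot)|$.

(b) The map $F$ sends $\nu$ to the uniform law. Hence $W$ is locally absolutely continuous on $I$, with $W'=\Gamma'(F)\nu=\Gamma'(F)\lambda A$. For almost every $t\in I$ we get
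\[
r\big(W'(t)+\lambda(t)W(t)\big)=r\lambda(t)\,L_\Gamma(F(t),F(2t))\ge\lambda(t)W(2t).
\]
If $2t<b$, the inequality is the hypothesis. If $2t\ge b$, it holds because $W(2t)=0\le L_\Gamma(F(t),1)$. Multiply by $e^{-\Lambda(t,y)}$ and integrate over $(t_0,y)$. The left side becomes $rW(y)-rW(t_0)e^{-\Lambda(t_0,y)}\le rW(y)$, and we let $t_0\downarrow a$.
\end{proof}

We record three consequences. The measure $\delta_x-\nu$ has distribution function $D_x=\one_{[x,\infty)}-F$, so
\[
\|\Qq^{m+1}(x,\cdot)-\nu\|_\TV\le\int_I(\Kk^m|D_x|)(2t)\,\lambda(t)\,dt .
\]
Set $W_0=F(1-F)$ and $\kappa_m=\|\Kk^m\one_I\|_\infty$. We have $\int|D_x|\,\nu(x)dx=2W_0$ and $|D_x|\le\one_I$. Therefore
\begin{align}
\beta_{m+1}&\le2\int_I(\Kk^mW_0)(2t)\,\lambda(t)\,dt,\label{eq:beta}\\
\sup_{x\in I}\|\Qq^{m+1}(x,\cdot)-\nu\|_\TV&\le\Lambda(a,b/2)\,\kappa_m .\label{eq:sup}
\end{align}
Next, suppose $q>1$, and write $v=F(t)$ and $u=F(2t)$. Then
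\[
A(t)=u(1-v)-v(1-u)\ge(1-1/q)\,u(1-v).
\]
Since $\lambda=\nu/A$ and $v\le u$, we obtain for $s,s'\in(0,1)$
\begin{equation}\label{eq:integral}
\int_IF(2t)^s\big(1-F(2t)\big)^{s'}\lambda(t)\,dt\le\frac q{q-1}\int_0^1v^{s-1}(1-v)^{s'-1}dv<\infty .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
By Lemma~\ref{lem:R}(c), the infimum is attained at some $\Gamma_*$, which we normalize by $\sup\Gamma_*=1$. By Lemma~\ref{lem:R}(a),
\begin{equation}\label{eq:easy}
\Rr(F)\ge1/q>0 .
\end{equation}

\emph{Step 1: $\rho\le\Rr(F)$.} We may suppose $r=\Rr(F)<1$, so that $q>1$. Fix $s\in(0,1)$ and let $\Gamma(t)=\Gamma_*(t)^{1-s}(t(1-t))^s$. Lemma~\ref{lem:R}(a,b) gives $\sup_{E_F}R_\Gamma\le r^{1-s}$, and \eqref{eq:concave} gives $W_0\le\Gamma\circ F\le W_0^s$. By Lemma~\ref{lem:K}(b), $\Kk^mW_0\le r^{(1-s)m}W_0^s$. Now \eqref{eq:beta} and \eqref{eq:integral} show that $\rho\le r^{1-s}$, and we let $s\to0$.

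\emph{Step 2: $\Rr(F)\le\rho$.} Let $g_0=1-2F$, and define recursively, for $y\in I$,
\[
g_m(y)=\frac1{A(y)}\int_0^{2y}g_{m-1}(x)\,e^{-\Lambda(x/2,y)}\,\nu(x)\,dx .
\]
Since $\nu=\lambda A$, we have $g_m\nu=(g_0\nu)\Qq^m$. This measure has mass zero. Denote its distribution function by $W_m$, which agrees with the notation $W_0$. The first equality in \eqref{eq:cdf} reads
\begin{equation}\label{eq:recursion}
W_m(y)+g_m(y)A(y)=W_{m-1}(2y),\qquad y\in I,\ m\ge1 .
\end{equation}

Fix $y_0\in I$. By \eqref{eq:inv}, $g_m(y)$ is the mean of $g_{m-1}$ over $(0,2y]$ for the measure $e^{-\Lambda(x/2,y_0)}\nu(x)dx$, which does not depend on $y$. By induction, every $g_m$ is nonincreasing. Moreover
\[
g_m\nu=\int g_0(x)\big(\Qq^m(x,\cdot)-\nu\big)\nu(x)\,dx,
\]
so $\int|g_m|\nu\le2\beta_m$. By monotonicity, $|g_m|\le2\beta_m/\min(F,1-F)$ on $I$.

Let $r>\rho$. The series $g=\sum_{m\ge1}r^{-m}g_m$ converges in $L^1(\nu)$ and at every point of $I$. Its sum is nonincreasing with $\nu$-mean zero, and $g\nu$ has distribution function $W=\sum_{m\ge1}r^{-m}W_m$. Summing \eqref{eq:recursion} gives
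\begin{equation}\label{eq:resolvent}
r\big(W(y)+g(y)A(y)\big)=W_0(2y)+W(2y),\qquad y\in I .
\end{equation}
We have $W=\Gamma\circ F$, where $\Gamma(v)=\int_0^vg(F^{-1}(t))\,dt$ is concave and vanishes at $0$ and $1$. If $\Gamma$ were identically zero, then $W$ and the monotone function $g$ would vanish on $I$. This contradicts \eqref{eq:resolvent} for $a<y<b/2$. Hence $\Gamma\in\Gg$.

For $t<F(y)$ we have $F^{-1}(t)\le y$, so $g(y)\le\Gamma'(F(y))$. Thus \eqref{eq:resolvent} implies $\Gamma(F(2y))\le rL_\Gamma(F(y),F(2y))$ for $a<y<b/2$. This gives $\Rr(F)\le r$ and proves (i).

\emph{Step 3: proof of (ii).} Put $W_*=\Gamma_*\circ F$. Then $\Kk W_*\le\rho W_*$ and $\min(F,1-F)\le W_*\le1$. On $[b/2,b)$ we have $A=1-F$, hence $e^{-\Lambda(b/2,y)}=(1-F(y))/A(b/2)$. For $y<b/2$, this last ratio is at least $1$. Consequently, for all $y\in I$,
\begin{equation}\label{eq:K1}
\Kk\one_I(y)=\int_a^{y\wedge(b/2)}\lambda(t)e^{-\Lambda(t,y)}dt\le\min\Big\{1-e^{-\Lambda(a,\,y\wedge(b/2))},\ \frac{1-F(y)}{A(b/2)}\Big\}.
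\end{equation}
In particular $\kappa_m\le\kappa_1^m$ with $\kappa_1<1$. So $\rho<1$ by \eqref{eq:sup}, while $\rho>0$ by \eqref{eq:easy}.

If $a>0$, then $c>0$ and $\Lambda(a,y\wedge(b/2))\le F(y)/c$. By \eqref{eq:K1}, $\Kk\one_I\le W_*/c$, and so $\kappa_m\le\rho^{m-1}/c$ for all $m\ge0$.

If $a=0$, choose $t_0\in(0,b/2)$ with $\Lambda(0,t_0)\le\rho/2$. Use the first bound in \eqref{eq:K1} for $y\le t_0$ and the second for $y>t_0$. This gives $\Kk\one_I\le\frac\rho2\one_I+C_0W_*$ for some constant $C_0$. By iteration, $\kappa_m\le(\rho/2)^m+2C_0\rho^{m-1}$.

In both cases
\begin{equation}\label{eq:kappa}
\kappa_m\le C_1\rho^m\quad(m\ge0),\qquad\text{with }C_1=1/(c\rho)\text{ if }a>0 .
\end{equation}
Together with \eqref{eq:sup}, this proves \eqref{eq:UGE}. When $a>0$, the bound $\Lambda(a,b/2)\le1/c$ gives the stated value of $M$.

\emph{Step 4: proof of (iii).} If $b=\infty$, note that $\Qq^m(x,\cdot)$ is carried by $[2^{-m}x,\infty)$, and let $x\to\infty$. If $b<\infty$ and $\Lambda(a,b/2)=\infty$, then $a=0$. For each $y\in I$, we have $\Qq(x,(y,b))=e^{-\Lambda(x/2,y)}\to0$ as $x\to0$. By induction on $m$, $\Qq^m(x,\cdot)$ converges weakly to $\delta_0$ as $x\to0$, and the claim follows.
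\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:compare}]
(i) If $(v,u)\in E_{F_1}$, then $u\ge u_2:=F_2(2F_2^{-1}(v))$ and $(v,u_2)\in E_{F_2}$. By Lemma~\ref{lem:R}(a), $R_\Gamma(v,u)\le R_\Gamma(v,u_2)$ for every $\Gamma$.

(ii) The formula $H(y,z)=(y+z)\Gamma(y/(y+z))$ identifies $\Gg$ with the set of positive, concave, $1$-homogeneous functions on $(0,\infty)^2$. The number $R_\Gamma(v,u)$ is the least value of $H/\ell$ on the ray $y/z=u/(1-u)$, as $\ell$ runs over the linear forms which dominate $H$ and equal it on the ray $y/z=v/(1-v)$. Replacing $H(y,z)$ by $H(\theta y,z)$ thus has the same effect as multiplying all odds by $\theta$. Hence $\Rr(F_1)=\Rr(F_2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cheeger}]
The lower bound is \eqref{eq:easy}. For the upper bound we may suppose $q>1$. Take $s=s_q$ and $\Gamma(t)=t^s(1-t)^{1-s}$. Then
\[
\frac{L_\Gamma(v,u)}{\Gamma(v)}=s\,\frac uv+(1-s)\frac{1-u}{1-v},\qquad\text{so}\qquad R_\Gamma(v,u)=\frac{z^s}{1+(z-1)s}\quad\text{with }z=\frac{u(1-v)}{v(1-u)} .
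\]
This is a decreasing function of $z\ge1$, and $z\ge q$ on $E_F$. Hence $\sup_{E_F}R_\Gamma\le1/S(q)$, which proves \eqref{eq:cheeger}.

Since $W_0\le\Gamma\circ F$, Lemma~\ref{lem:K}(b) gives $\Kk^mW_0\le S(q)^{-m}\,\Gamma\circ F$. Inequality \eqref{eq:betaexplicit} follows from \eqref{eq:beta}, \eqref{eq:integral} and $\int_0^1v^{s-1}(1-v)^{-s}dv=\pi/\sin(\pi s)$. The cases of equality are given by Proposition~\ref{prop:extremal}, whose proof uses only \eqref{eq:cheeger} from the present theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:extremal}]
(i) Assumption~\ref{hyp:nu} holds with $I=(1,2.4)$. For $1<x<1.2$ we have $F(x)\le p$ and $F(2x)\ge1-p$, with equality in both at $x=1.1$. This gives the value of $q$. For $\Gamma(t)=\min\{t/p,(1-t)/(1-p)\}$, Lemma~\ref{lem:R}(a) yields
\[
\sup_{E_F}R_\Gamma=R_\Gamma(p,1-p)=p^2/(1-p)^2 .
\]
Thus $\rho\le1/q$, and equality holds by \eqref{eq:cheeger}.

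(ii) The variable $-\log X$ is exponential with mean $1/\alpha$. The set $E_F$ consists of the pairs $(v,2^\alpha v)$ with $v<2^{-\alpha}$, and their odds ratios have infimum $q=2^\alpha$. By \eqref{eq:cheeger}, it remains to show that $r=\sup_{E_F}R_\Gamma\ge1/S(q)$ for every $\Gamma\in\Gg$.

Put $h(y)=\log\Gamma(e^y)$ and $l=\log q$. By \eqref{eq:concave}, $|h'|\le1$ on $(-\infty,-\log2]$. For $y<-\log(2q)$, the inequality $R_\Gamma(e^y,qe^y)\le r$ and \eqref{eq:specht} give
\[
e^{h(y+l)-h(y)}\le r\big(1+(q-1)h'(y)\big)\le rS(q)\,e^{lh'(y)} .
\]
In other words,
\[
\int_0^l\big(h'(y+t)-h'(y)\big)\,dt\le\log\big(rS(q)\big).
\]
Integrate in $y$ over an interval of length $T$ contained in $(-\infty,-\log(2q))$. The left side is at least $-\int_0^l2t\,dt=-l^2$, whatever the value of $T$. Letting $T\to\infty$ gives $rS(q)\ge1$.

(iii) The odds function of $\nu_\delta$ is $(x^\alpha-\delta^\alpha)/(1-x^\alpha)$. Hence $q(\nu_\delta)\ge2^\alpha$ and $\rho(\nu_\delta)\le1/S(2^\alpha)$. On the other hand, Lemma~\ref{lem:R}(c) and (ii) give $\liminf_{\delta\to0}\rho(\nu_\delta)\ge1/S(2^\alpha)$. Finally, $-\alpha\log X$ is a standard exponential variable conditioned on an interval. Its density is log-concave and, if the interval has length $4l$, its variance is
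\begin{equation}\label{eq:truncvar}
1-\Big(\frac{2l}{\sinh 2l}\Big)^2\le1 .
\end{equation}
This completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:logconcave}]
(i) Let $f$ and $\Phi$ be the density and the distribution function of $\log X$, and put $J=f\circ\Phi^{-1}$. The function $J$ is concave on $(0,1)$, because $J'=(f'/f)\circ\Phi^{-1}$ is nonincreasing. We claim that
\begin{equation}\label{eq:iso}
\sigma J(t)\ge t(1-t),\qquad0<t<1 .
\end{equation}
Inequalities of this type are classical \cite{Bobkov}. We give a proof because the constant matters.

Fix $t$ and replace $J$ by its tangent at $t$. This leaves $J(t)$ unchanged and does not increase any increment of $\Phi^{-1}=\int1/J$. It therefore does not increase
\[
\sigma^2=\frac12\iint\big(\Phi^{-1}(v)-\Phi^{-1}(u)\big)^2du\,dv .
\]
So we may suppose that $J$ is affine. Up to scaling and reflection, either $J=1$ or $J(t)=t+\gamma$ with $\gamma\ge0$. If $J=1$, then $\sigma=12^{-1/2}\ge1/4$. If $\gamma=0$, then $\sigma=1$ and \eqref{eq:iso} is clear. If $\gamma>0$, the law is a truncated exponential on an interval of length $4l=\log(1+1/\gamma)$, and
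\[
\max_t\frac{t(1-t)}{t+\gamma}=\big(\sqrt{1+\gamma}-\sqrt\gamma\big)^2=\tanh l .
\]
Since $\sinh2l\ge2l\cosh l$, the variance \eqref{eq:truncvar} is at least $\tanh^2l$. This proves \eqref{eq:iso}.

By \eqref{eq:iso}, the derivative of $\log(\Phi/(1-\Phi))$ is at least $1/\sigma$ in the interior of the support. Thus $q\ge2^{1/\sigma}$, and Theorem~\ref{thm:cheeger} applies. Equality is attained in Proposition~\ref{prop:extremal}(ii).

(ii) The function $1-F$ is log-concave and equals $1$ at $0$, so $1-F(2x)\le(1-F(x))^2$. This reads $1+O(2x)\ge(1+O(x))^2$, whence $q\ge2$ and $\rho\le1/S(2)=\frac e2\log2$. The uniform law is the case $\alpha=1$ of Proposition~\ref{prop:extremal}(ii).
\end{proof}

For the estimator we need the stability of $\Rr$ in the Kolmogorov distance.

\begin{lem}\label{lem:lip}
Let $G_1,G_2$ be the distribution functions of two probabilities on $[a,b]$, where $0<2a<b<\infty$. Let $c>0$, and suppose that $G_1(2x)-G_1(x)\ge c$ on $[a,b/2)$ and that $\epsilon=\|G_1-G_2\|_\infty\le c/4$. Then, for every $r\in(0,1]$ with $r\ge\Rr(G_1)$,
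\[
\Rr(G_2)\le r+\frac{16\,\epsilon}{c^3r^2}.
\]
\end{lem}

\begin{proof}
We may suppose $\epsilon>0$. Take $\Gamma$ optimal for $G_1$, with $\sup\Gamma=1$, and set $K=1/(cr)\ge1$. Define
\[
\Gamma_1(t)=\min\{\Gamma(t),Kt,K(1-t)\}\ \text{ on }(0,1),\qquad\Gamma_1(1)=0,\qquad\Gamma_1(t)=Kt\ \text{ for }t\le0 .
\]
This function is concave and $K$-Lipschitz on $(-\infty,1]$, and $\Gamma_1(t)\ge t(1-t)$ on $[0,1]$. For $x\in[a,b/2)$, put $v=G_1(x)\le1-c$ and $u=G_1(2x)\ge c$. We claim that
\begin{equation}\label{eq:feasible}
\Gamma_1(u)\le rL_{\Gamma_1}(v,u).
\end{equation}
This is clear if $u=1$. If $\Gamma_1(v)=Kv$, then $rL_{\Gamma_1}(v,u)=rKu\ge1\ge\Gamma_1(u)$. In the remaining case $(v,u)\in E_{G_1}$, and $\Gamma_1(v)=\Gamma(v)$ because $K(1-v)\ge1$. As $\Gamma_1\le\Gamma$, the left derivatives satisfy $\Gamma_1'(v)\ge\Gamma'(v)$, and \eqref{eq:feasible} follows from the same inequality for $\Gamma$.

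Now let $\zeta=16\epsilon/(c^3r^2)$ and
\[
\Gamma_2(t)=\Gamma_1(t-\epsilon)+K\epsilon+\zeta\,t(1-t).
\]
Then $\Gamma_2\in\Gg$ and $\Gamma_2\ge\Gamma_1$. Consider $(v',u')=(G_2(x),G_2(2x))\in\Delta$. Necessarily $x\in[a,b/2)$, and we define $v,u$ as above. We have $v'-\epsilon\le v$, $|u'-\epsilon-u|\le2\epsilon$ and $u'-v'\ge c/2$. The tangent of $t(1-t)$ at $v'$ takes the value $u'(1-u')+(u'-v')^2$ at $u'$. Using \eqref{eq:tangents}, which holds for any concave function, we get
\[
L_{\Gamma_2}(v',u')\ge L_{\Gamma_1}(v'-\epsilon,u)-K\epsilon+\frac{\zeta c^2}4\ge L_{\Gamma_1}(v,u)+\frac{3K\epsilon}r .
\]
On the other hand,
\[
\Gamma_2(u')\le\Gamma_1(u)+3K\epsilon+\zeta\,u'(1-u')\qquad\text{and}\qquad u'(1-u')\le\Gamma_2(u')\le L_{\Gamma_2}(v',u').
\]
With \eqref{eq:feasible}, these inequalities give $\Gamma_2(u')\le(r+\zeta)L_{\Gamma_2}(v',u')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:estim}]
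Let $\mu_k$ be the empirical measure of generation $k$. Put $\xi_0=\mu_0-\nu$ and $\xi_k=\mu_k-\mu_{k-1}\Qq$ for $k\ge1$. These measures have mass zero, and $\mu_k-\nu=\sum_{j\le k}\xi_j\Qq^{k-j}$. Let $\Xi_j$ be the distribution function of $\xi_j$.

For independent real variables $Z_1,\dots,Z_N$, symmetrization followed by Doob's inequality for the simple random walk gives
\[
\EE\sup_y\Big|\sum_{i=1}^N\big(\one_{\{Z_i\le y\}}-\mathbb P(Z_i\le y)\big)\Big|\le4\sqrt N .
\]
Apply this, conditionally on the first $j-1$ generations, to $(X_{u0})_{u\in\GG_{j-1}}$ and to $(X_{u1})_{u\in\GG_{j-1}}$. We find $\EE\|\Xi_j\|_\infty\le6\cdot2^{-j/2}$, which is also true for $j=0$. Since $\|\Kk^m\Xi_j\|_\infty\le\kappa_m\|\Xi_j\|_\infty$, \eqref{eq:kappa} gives
\begin{equation}\label{eq:GC}
\EE\|\widehat F_n-F\|_\infty\le6C_1\sum_{k=0}^n\frac{2^k}{|\TT_n|}\sum_{j=0}^k\rho^{k-j}2^{-j/2}\le C_1\,C(\rho)\,\varepsilon_n .
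\end{equation}

The sequence $\varepsilon_n$ decays geometrically. By Markov's inequality and the Borel--Cantelli lemma, almost surely $\|\widehat F_n-F\|_\infty\le1/n$ for large $n$. For such $n$, Lemma~\ref{lem:R}(a) gives $\widetilde\rho_n\le\Rr(F)=\rho$. Lemma~\ref{lem:R}(c) gives $\liminf\widetilde\rho_n\ge\rho$. This proves the first claim.

Suppose now that $a>0$. Write $\epsilon=\|\widehat F_n-F\|_\infty$ and $d=\epsilon/(c^3\rho^2)$. If $\epsilon>c/8$, the inequality $|\widehat\rho_n-\rho|\le2^{10}d$ is trivial. Otherwise, Lemma~\ref{lem:lip} with $(G_1,G_2)=(F,\widehat F_n)$ and $r=\rho$ gives $\widehat\rho_n\le\rho+16d$. Apply it again with $(G_1,G_2)=(\widehat F_n,F)$, with $c/2$ in place of $c$, and with $r=\max(\widehat\rho_n,\rho/2)$. We get
\[
\rho\le\max(\widehat\rho_n,\rho/2)+2^9d .
\]
Whichever term realizes the maximum, $\rho-\widehat\rho_n\le2^{10}d$. The bound in expectation now follows from \eqref{eq:GC}.
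\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Assumption~\ref{hyp:ends} holds, so $\rho=\limsup\kappa_m^{1/m}$ by \eqref{eq:sup} and \eqref{eq:kappa}. Here $b=5/2$ and $\lambda=\lambda_0+\lambda_1$, with
\[
\lambda_0(y)=\frac1{2(b-y)},\qquad\lambda_1(y)=\frac3{2y}\big(1-|4y-7|\big)_+ .
\]
Let $\Lambda_0$ and $\Kk_0$ correspond to $\lambda_0$. We have $e^{-\Lambda_0(t,y)}=\sqrt{(b-y)/(b-t)}$, so $\lambda_0(t)\int_t^be^{-\Lambda_0(t,y)}dy=1/3$. Hence $\int_I\Kk_0D=\frac16\int_ID$. Since $\lambda_0\le1/b$ on $(0,b/2)$, it follows that
\[
\|\Kk_0^m\one_I\|_\infty\ge6^{-m}\qquad\text{and}\qquad\|\Kk_0^{m+1}\one_I\|_\infty\le\tfrac12\,6^{-m}.
\]
The rate associated with $\lambda_0$ is therefore $1/6$.

The function $\lambda_1$ vanishes on $(0,b/2)$ and its integral is at most $1/4$. Only the values $t<b/2$ contribute to the integral defining $\Kk$. Hence $e^{-1/4}\Kk_0\le\Kk\le\Kk_0$ on nonnegative functions, and the result follows.
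\end{proof}

\begin{thebibliography}{99}

\bibitem{BW} J. Bertoin and A. R. Watson, \emph{A probabilistic approach to spectral analysis of growth-fragmentation equations}, J. Funct. Anal. 274 (2018).

\bibitem{BD} S. V. Bitseki Penda and J.-F. Delmas, \emph{Central limit theorem for bifurcating Markov chains under pointwise ergodic conditions}, Ann. Appl. Probab. 32 (2022).

\bibitem{BDG} S. V. Bitseki Penda, H. Djellout and A. Guillin, \emph{Deviation inequalities, moderate deviations and some limit theorems for bifurcating Markov chains with application}, Ann. Appl. Probab. 24 (2014).

\bibitem{BHO} S. V. Bitseki Penda, M. Hoffmann and A. Olivier, \emph{Adaptive estimation for bifurcating Markov chains}, Bernoulli 23 (2017).

\bibitem{BR} S. V. Bitseki Penda and A. Roche, \emph{Local bandwidth selection for kernel density estimation in bifurcating Markov chain model}, arXiv:1706.07034 (2017).

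\bibitem{Bobkov} S. G. Bobkov, \emph{Isoperimetric and analytic inequalities for log-concave probability measures}, Ann. Probab. 27 (1999).

\bibitem{CGY} J. A. Ca\~nizo, P. Gabriel and H. Yolda\c{s}, \emph{Spectral gap for the growth-fragmentation equation via Harris's theorem}, SIAM J. Math. Anal. 53 (2021).

\bibitem{Chen} M.-F. Chen, \emph{Eigenvalues, Inequalities, and Ergodic Theory}, Springer, 2005.

\bibitem{Domanov} I. Domanov, \emph{On the spectrum of the operator which is a composition of integration and substitution}, Studia Math. 185 (2008).

\bibitem{Donoho} D. L. Donoho, \emph{One-sided inference about functionals of a density}, Ann. Statist. 16 (1988).

\bibitem{DHKR} M. Doumic, M. Hoffmann, N. Krell and L. Robert, \emph{Statistical estimation of a growth-fragmentation model observed on a genealogical tree}, Bernoulli 21 (2015).

\bibitem{Guyon} J. Guyon, \emph{Limit theorems for bifurcating Markov chains. Application to the detection of cellular aging}, Ann. Appl. Probab. 17 (2007).

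\bibitem{LM} A. Lasota and M. C. Mackey, \emph{Globally asymptotic properties of proliferating cell populations}, J. Math. Biol. 19 (1984).

\bibitem{LS} G. F. Lawler and A. D. Sokal, \emph{Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality}, Trans. Amer. Math. Soc. 309 (1988).

\bibitem{MRS} A. Montes-Rodr\'iguez, A. Rodr\'iguez-Mart\'inez and S. Shkarin, \emph{Spectral theory of Volterra-composition operators}, Math. Z. 261 (2009).

\bibitem{Siegmund} D. Siegmund, \emph{The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes}, Ann. Probab. 4 (1976).

\bibitem{Specht} W. Specht, \emph{Zur Theorie der elementaren Mittel}, Math. Z. 74 (1960).

\end{thebibliography}

\end{document}
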